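\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\J}{\mathcal J}
\newcommand{\lag}{\mathcal L}
\newcommand{\D}{\mathrm D}
\newcommand{\haus}{\mathcal H^{k-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{LPGD across Discontinuities:\\ The Exact Limit and a Near-Optimal Correction}
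\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization layers often have discontinuous solution mappings, and the jumps may carry the entire gradient of the expected loss. The limit theorem for \emph{Lagrangian Proximal Gradient Descent} (LPGD) applies only where the solution is differentiable. We determine the limit of LPGD without assuming that the solution is even continuous. It is the distributional gradient of the loss plus an explicit quadrature error on the jumps, which can reverse the sign of the update. A \emph{secant update} removes this error for every smooth loss, using only the forward solver. For learned costs under Gaussian smoothing, it estimates the true gradient to accuracy $\varepsilon$ with $\widetilde O(\omega^2/\varepsilon^2)$ solver calls, where $\omega$ is the Gaussian width of the feasible set. This bound does not involve the dimension, and we show that it is optimal up to a squared logarithm.
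\end{abstract}

\section{Introduction}
Shortest paths, matchings and linear programs are useful building blocks of prediction pipelines, but their solutions jump when the parameters change. The loss of such a pipeline is often piecewise constant. It acquires a useful gradient only after averaging over data or noise, and that gradient is determined by what happens at the jumps.

\citet{paulus} unified many training methods for these layers under the name LPGD. The method perturbs the cost vector by $\tau$ times the loss gradient, solves the problem again, and returns a finite difference. Their main result (Theorem~6.3) says that the update tends to the true gradient as $\tau\to0$ at every parameter where the solution mapping is differentiable. For a combinatorial layer, both sides of this identity are zero. It does not tell us whether the averaged update approaches the gradient of the averaged loss.

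Our main contribution is a limit theorem that includes the jumps (Theorem~\ref{thm:limit}). It covers arbitrary compact feasible sets, as well as semialgebraic saddle-point problems with learned constraints. We find that LPGD is consistent for every continuous solution mapping in these classes. Once jumps are allowed, one-sided LPGD is consistent exactly for affine losses and average LPGD exactly for quadratic losses. A modified finite difference, the secant update, is consistent for all $\mathcal C^1$ losses.

The correction also has quantitative guarantees. For any layer with learned costs, we bound its bias at finite $\tau$ independently of the dimension. A bisection then makes the variance and the cost grow only logarithmically in $1/\tau$ (Theorem~\ref{thm:rate}). On a finite feasible set $\X\subset\R^n$, this replaces the factor $n$ in the cost of score-function estimation by $\log|\X|$, up to logarithms. Finally, we prove a nearly matching lower bound for all algorithms that use the solver as a black box (Theorem~\ref{thm:lower}).

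\section{Related work}
Finite differences of solver outputs were used to compute gradients by \citet{domke}, and have since received non-asymptotic guarantees for strongly convex layers \citep{kwon,kornowski,zhao}. \citet{yang} allow non-unique solutions and obtain Clarke stationarity by randomizing the parameter. Their guarantee requires the composite loss to be locally Lipschitz, and their solver must minimize the objective with the loss added to it.

A second line of work treats discrete solutions. Direct Loss Minimization recovers the gradient of the expected loss on finite sets \citep{mcallester,song,lorberbom}, but it also needs a loss-augmented solver. The methods of \citet{vlastelica} and \citet{niepert} avoid such a solver by linearizing the loss. \citet{gupta} prove approximation guarantees for these differences when the loss is already linear. For non-linear losses, the general unbiased alternative is the score-function estimator \citep{nesterov,berthet}, whose variance grows linearly with the dimension. We are not aware of an earlier consistent estimator for non-linear losses that uses only the forward solver and has a dimension-free cost.

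Finally, several of our tools originate elsewhere. \citet{liu} interpreted straight-through estimators for categorical variables as quadrature rules and proposed the trapezoidal rule. Boundary terms in gradients of discontinuous models are treated by \citet{lee}, and for simulators in \citet{cfobg}. Our discrete gradient is a variant of that of \citet{gonzalez}. Rotating a pair of Gaussian vectors is the Maurey--Pisier argument \citep{pisier}, and searching along the resulting ellipse is familiar from elliptical slice sampling \citep{murray}.

\section{Problem Setup}
Let $\W\subseteq\R^k$ be an open set of parameters $w=(c,v)$ with $c\in\R^n$. As in \citet{paulus}, the layer is
\begin{equation}\label{eq:layer}
\lag^*(w)=\min_{x\in\X}\max_{y\in\Y}\lag(x,y,w),\qquad \lag(x,y,w)=\ip xc+\Omega(x,y,v),
\end{equation}
with $\Omega\in\mathcal C^1$. The solver returns a saddle point $z^*(w)=(x^*(w),y^*(w))$, and $z^*$ is Borel and locally bounded. For a loss $\ell\in\mathcal C^1(\R^n)$ we write
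\[
F(w)=\ell(x^*(w)),\qquad p(w)=(\nabla_w\lag)(z^*(w),w).
\]
The first $n$ coordinates of $p$ are $x^*$. For $q\in\R^k$ with first $n$ coordinates $x$, put $d(q)=(\nabla\ell(x),0)\in\R^k$. The lower, upper and average LPGD updates are
\[
g_\tau^{\rm lo}(w)=\frac{p(w+\tau d)-p(w)}\tau,\qquad
g_\tau^{\rm up}(w)=\frac{p(w)-p(w-\tau d)}\tau,\qquad
g_\tau^{\rm av}=\frac{g_\tau^{\rm lo}+g_\tau^{\rm up}}2,
\]
where $d=d(p(w))$.

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{itemize}
\item[(A)] Every point of $\W$ has a neighborhood on which, for some $\Lambda\ge0$,
\[
\lag^*(w')\le\lag^*(w)+\ip{p(w)}{w'-w}+\Lambda\|w'-w\|^2 .
\]
\item[(B)] The maps $\Omega$ and $z^*$ are semialgebraic.
\end{itemize}
\end{assumption}

Neither condition requires continuity of $x^*$. With $(x,y)=z^*(w)$ and $(x',y')=z^*(w')$, the saddle-point inequalities give
\begin{equation}\label{eq:sandwich}
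\lag(x',y,w')-\lag(x',y,w)\le\lag^*(w')-\lag^*(w)\le\lag(x,y',w')-\lag(x,y',w).
\end{equation}
By Taylor's theorem, (A) therefore holds whenever $\Omega\in\mathcal C^2$ and the dual solution is absent or locally Lipschitz. This includes discrete and non-convex sets $\X$. Condition (B) covers linear, quadratic and semidefinite programs with learned constraints, locally bounded solutions and semialgebraic tie-breaking.

We write $g_\tau\rightharpoonup\mu$ if $\int\varphi g_\tau\,dw\to\int\varphi\,d\mu$ as $\tau\to0$ for all $\varphi\in\mathcal C_c(\W)$. An update is \emph{consistent} if $g_\tau\rightharpoonup\D F$, the distributional gradient of $F$. In that case
\[
\E\,g_\tau(w+\zeta)\to\nabla_w\E\,F(w+\zeta)
\]
for every noise $\zeta$ such that $w+\zeta$ has a density in $\mathcal C_c(\W)$.

\section{Background: Functions of Bounded Variation}\label{sec:bv}
A locally bounded map $p$ is in $BV_{\rm loc}$ if its distributional derivative $\D p$ is a Radon measure. We use the following facts \citep[Lemma~3.76 and Theorems~3.77, 3.78, 3.96]{afp}.

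The measure $\D p$ vanishes on sets of zero Hausdorff measure $\haus$. At $\haus$-almost every point, $p$ either has an approximate limit $\widetilde p$ or has a jump. At a jump, it has distinct approximate limits $p^\pm$ on the two sides of a hyperplane, whose unit normal $\nu$ points to the $+$ side. On the jump set $\J$ we have $\D p=(p^+-p^-)\nu^\top\haus$. Let $x^\pm$ be the first $n$ coordinates of $p^\pm$. The chain rule states that
\begin{equation}\label{eq:chain}
\D F=(\D p)^\top d(\widetilde p)\quad\text{off }\J,\qquad
\D F=\bigl(\ell(x^+)-\ell(x^-)\bigr)\nu\,\haus\quad\text{on }\J .
\end{equation}
Under Assumption~\ref{ass}, our map $p$ is in $BV_{\rm loc}$ and $\D p=\D^2\lag^*$ is symmetric (Lemma~\ref{lem:osc}).

\section{Method}
By \eqref{eq:chain}, a jump should contribute a difference of loss values, whereas LPGD sees only loss gradients. Our approach is to probe the solver in a random direction first, and to consult the loss once both solutions are known.

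\subsection{Secant Update}
For $x^-,x^+\in\R^n$ and $\Delta=x^+-x^-$, let
\[
e_\ell=\ell(x^+)-\ell(x^-)-\tfrac12\ip{\nabla\ell(x^-)+\nabla\ell(x^+)}\Delta
\]
be the error of the trapezoidal rule. We use the \emph{discrete gradient}
\[
M(x^-,x^+)=\tfrac12\bigl(\nabla\ell(x^-)+\nabla\ell(x^+)\bigr)+e_\ell\,\frac{\Delta}{\|\Delta\|^2},\qquad M(x,x)=\nabla\ell(x).
\]
It is symmetric in its arguments and satisfies
\begin{equation}\label{eq:secant-id}
\ip{M(x^-,x^+)}\Delta=\ell(x^+)-\ell(x^-).
\end{equation}
Given a direction $\xi\in\R^n$, put $w^\pm=(c\pm\tau\xi,v)$. The \emph{secant update} is
\begin{equation}\label{eq:secant}
g^{\rm sec}_\tau(w,\xi)=\bigl\langle M(x^*(w^-),x^*(w^+)),\xi\bigr\rangle\,\frac{p(w^+)-p(w^-)}{2\tau}.
\end{equation}
It takes two calls to the forward solver and evaluates $\ell$ and $\nabla\ell$ only at solver outputs.

\subsection{Bisection on a Gaussian Ellipse}\label{sec:bisect}
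On a discrete layer, \eqref{eq:secant} is usually zero and occasionally of order $1/\tau$. We reduce its variance by searching for the places where the solution moves. Here we consider layers with learned costs,
\begin{equation}\label{eq:cost}
x^*(c)\in\argmin_{x\in\X}\ \ip xc+\Omega(x),\qquad F_\sigma(c)=\E\,\ell(x^*(c+\sigma Z)),\quad Z\sim\mathcal N(0,I_n).
\end{equation}
The set $\X$ is compact with at least two points, $\Omega\colon\X\to\R$ is lower semi-continuous, and $\sigma>0$.

Draw independent standard Gaussian vectors $Z,\xi$ and let
\[
Z_t=Z\cos t+\xi\sin t,\qquad \dot Z_t=-Z\sin t+\xi\cos t .
\]
For each $t$, the pair $(Z_t,\dot Z_t)$ has the same law as $(Z,\xi)$. Fix a depth $T\ge3$ and set $m=2^T$, $h=\pi/m$ and $s=\sin h$. We divide the ellipse into $m$ arcs and define
\[
x_j=x^*(c+\sigma Z_{2jh}),\qquad \xi_j=\dot Z_{(2j+1)h},\qquad
g_j=\ip{M(x_j,x_{j+1})}{\xi_j}\,\frac{x_{j+1}-x_j}{2\sigma s}.
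\]
Since $Z_{(2j+2)h}-Z_{2jh}=2s\xi_j$, each $g_j$ is a secant update with $\tau=\sigma s$. With $x^\circ=x^*(c)$, let
\begin{equation}\label{eq:potential}
\widehat R=3\max_{b\in\{\pm Z,\pm\xi\}}\ip b{x^\circ-x^*(c+3\sigma b)},\qquad
N_j=\ip{\xi_j}{x^\circ-x_j}+4s\widehat R\,j .
\end{equation}
The sequence $N_j$ is non-decreasing (Lemma~\ref{lem:potential}), and each term costs one solver call. Algorithm~\ref{alg} treats it as a cumulative distribution function and samples one arc. It uses at most $T+6$ solver calls and needs no description of $\X$ or $\Omega$.

\begin{algorithm}[h]
\caption{Secant update with bisection}\label{alg}
\begin{algorithmic}
\STATE Draw $Z,\xi$ and compute $x^\circ$ and $\widehat R$. If $\widehat R=0$, \textbf{return} $\widehat g=0$.
\STATE Compute $x_0=x_m$ and draw $u$ uniformly from $[N_0,N_m)$.
\STATE Find the index $j$ with $N_j\le u<N_{j+1}$ by $T$ bisection steps.
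\STATE \textbf{return} $\widehat g=\dfrac{4s\widehat R}{N_{j+1}-N_j}\,g_j$
\end{algorithmic}
\end{algorithm}

\section{Method Analysis}
We begin with the limit $\tau\to0$ for the general layer \eqref{eq:layer}. All proofs are collected in Appendix~\ref{sec:proofs}. On $\J$, define the endpoint slopes $\alpha^\pm=\ip{\nabla\ell(x^\pm)}{x^+-x^-}$ and the quadrature rules
\[
Q^{\rm lo}=\max(\alpha^+,0)+\min(\alpha^-,0),\quad
Q^{\rm up}=\min(\alpha^+,0)+\max(\alpha^-,0),\quad
Q^{\rm av}=\tfrac12(\alpha^++\alpha^-).
\]

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass} hold and let $\ell\in\mathcal C^1$.
\begin{itemize}
\item[(i)] For each $\bullet\in\{{\rm lo},{\rm up},{\rm av}\}$,
\[
g_\tau^\bullet\ \rightharpoonup\ \D F+\Bigl(Q^\bullet-\bigl[\ell(x^+)-\ell(x^-)\bigr]\Bigr)\,\nu\,\haus|_\J .
\]
\item[(ii)] If $\xi$ is a bounded random vector with $\E\,\xi\xi^\top=I_n$, then $\E\,g_\tau^{\rm sec}(\cdot,\xi)\rightharpoonup\D F$.
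\end{itemize}
\end{theorem}

The pointwise limit of \citet{paulus} accounts for the absolutely continuous part of $\D F$. Theorem~\ref{thm:limit} adds the singular part, which is all of $\D F$ for a combinatorial layer. It also determines when linearizing the loss is harmless.

\begin{corollary}\label{cor:sharp}
Consider layers that satisfy Assumption~\ref{ass}, and let $\ell\in\mathcal C^1$.
\begin{itemize}
\item[(a)] If $x^*$ is continuous, all three LPGD updates are consistent.
\item[(b)] The average update is consistent for all layers if and only if $\ell$ is a polynomial of degree at most two.
\item[(c)] The lower update is consistent for all layers if and only if $\ell$ is affine. The same holds for the upper update.
\end{itemize}
\end{corollary}

Thus the average update is the only one of the three that is always consistent for the mean squared error. For other losses, even convex ones, it can point the wrong way.

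\begin{example}[Sign reversal]
Let $\X=\{0,1\}$, $\Omega=0$ and $\ell(x)=x^4-\frac32x$. Then $\D F$ is a point mass of weight $\frac12$ at $c=0$. Here $\alpha^+=\frac32$ and $\alpha^-=-\frac52$, so the lower, upper and average updates converge to point masses of weights $-1$, $0$ and $-\frac12$. Descent along the lower or average update favors the worse solution.
\end{example}

Next, we turn to finite $\tau$ and the layers \eqref{eq:cost}. Let $\delta$ be the diameter of $\X$. Its width in direction $z$ and its (root mean square) Gaussian width are
\[
r(z)=\max_{x,x'\in\X}\ip{x-x'}z,\qquad \omega=\bigl(\E\,r(Z)^2\bigr)^{1/2}.
\]
The function $r$ is a $\delta$-Lipschitz seminorm, so $\operatorname{Var}r(Z)\le\delta^2$ by the Gaussian Poincar\'e inequality. Together with the usual bound on Gaussian maxima, this gives
\begin{equation}\label{eq:width}
1\le\omega^2/\delta^2\le\min\{n,\ 1+4\ln|\X|\}.
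\end{equation}
From now on $\ell\in\mathcal C^2$. We choose $\beta>0$ and $G\ge\beta\delta$ such that $\|\nabla^2\ell\|\le\beta$ and $\|\nabla\ell\|\le G$ on $\conv\X$.

\begin{theorem}\label{thm:rate}
For every layer \eqref{eq:cost}, every $c\in\R^n$ and every $T\ge3$, Algorithm~\ref{alg} satisfies $\E\,\widehat g=\E\,g_0$ and
\[
\bigl\|\E\,\widehat g-\nabla F_\sigma(c)\bigr\|\le\frac{56\,\beta\omega^2}{\sigma}\,2^{-T/2},\qquad
\E\|\widehat g\|^2\le\frac{222\,T\,G^2\omega^2}{\sigma^2}.
\]
\end{theorem}

The bias is of order $\sqrt\tau$, uniformly over all layers. No strong convexity, margin or separation between solutions is required.

\begin{corollary}\label{cor:cost}
Let $T=\max\{3,\lceil2\log_2(112\beta\omega^2/(\sigma\varepsilon))\rceil\}$. Then $\nabla F_\sigma(c)$ can be estimated with root mean square error at most $\varepsilon$ using
\[
O\Bigl(T+T^2\,\frac{G^2\omega^2}{\sigma^2\varepsilon^2}\Bigr)
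\]
calls to the forward solver.
\end{corollary}

\begin{example}[Comparison with the score function]
The estimator $(\ell(x^*(c+\sigma Z))-\ell(x^\circ))Z/\sigma$ gives the bound $O(nG^2\delta^2/(\sigma^2\varepsilon^2))$. Up to the factor $T^2$, Corollary~\ref{cor:cost} replaces $n$ by $\omega^2/\delta^2$, which is never larger by \eqref{eq:width}. For selecting $j$ items out of $n$, this ratio is $O(j\log n)$. For matchings or tours on $j$ vertices it is $O(j\log j)$, while $n$ is of order $j^2$.
\end{example}

For a linear loss, the vector $\ip{\nabla\ell}Z\,(x^*(c+\sigma Z)-x^\circ)/\sigma$ is unbiased, by the symmetry of $\D^2\lag^*$, and its variance does not involve $\omega$. Our last result shows that the width becomes unavoidable as soon as the loss is quadratic.

\begin{theorem}\label{thm:lower}
For every odd $q$ there are a convex quadratic loss and a family of layers \eqref{eq:cost} with $\Omega=0$, $|\X|=2^q$, $G\le5$ and $\omega^2\le17q$ with the following property. Let $\sqrt{q2^{-q}}\le\varepsilon\le1/500$. Suppose that a randomized algorithm knows the loss and the family, makes at most $N$ adaptive solver calls, and estimates $\nabla F_1(0)$ with root mean square error at most $\varepsilon$ on every layer of the family. Then
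\[
N\ge10^{-6}\,q/\varepsilon^2 .
\]
\end{theorem}

The right-hand side is at least a constant times $G^2\omega^2/\varepsilon^2$. Hence Corollary~\ref{cor:cost} is optimal in the worst case up to the factor $T^2$.

\section{Conclusion}
As $\tau\to0$, LPGD differentiates the continuous motion of the solution exactly and applies a quadrature rule to each jump. The secant update makes this rule exact while keeping the solver a black box. For learned costs, the worst-case number of solver calls needed to estimate the true gradient is governed by the Gaussian width of the feasible set.

\appendix
\section{Limitations}
Theorem~\ref{thm:limit} covers constraint parameters, but it gives weak convergence without a rate. The rates are proved for learned costs. They extend to objectives $\ip w{\Phi(x)}+\Omega(x)$ with a continuous feature map $\Phi$ that has $x$ among its coordinates, by working on $\Phi(\X)$. We assume exact solvers throughout. We do not know whether the factor $T^2$ can be removed, and we report no experiments.

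\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:M}
If $\ell\in\mathcal C^1$, then $M$ is continuous. If $\ell\in\mathcal C^2$, then $M\in\mathcal C^1$, and for $x^\pm\in\conv\X$ the Jacobian $K=\partial M/\partial x^+$ satisfies
\[
\|K\|\le\tfrac74\beta,\qquad \nabla\ell(x^+)=M+K^\top\Delta .
\]
\end{lemma}
\begin{proof}
For $\ell\in\mathcal C^1$ we have $e_\ell=o(\|\Delta\|)$ locally uniformly, which gives continuity. For $\ell\in\mathcal C^2$,
\[
e_\ell=\int_0^1(\tfrac12-t)\,\Delta^\top\nabla^2\ell(x^-+t\Delta)\Delta\,dt,\qquad
\nabla_{x^+}e_\ell=\tfrac12\bigl(\nabla\ell(x^+)-\nabla\ell(x^-)-\nabla^2\ell(x^+)\Delta\bigr).
\]
These are bounded by $\beta\|\Delta\|^2/4$ and $\beta\|\Delta\|$. The Jacobian of $\Delta/\|\Delta\|^2$ has norm $\|\Delta\|^{-2}$, so $\|K\|\le\beta/2+\beta+\beta/4$. The two displayed quantities are also $o(\|\Delta\|^2)$ and $o(\|\Delta\|)$ locally uniformly, and the same holds for $\nabla_{x^-}e_\ell$. Hence $e_\ell\Delta/\|\Delta\|^2$ is $\mathcal C^1$, with zero derivative on the diagonal. The last identity is the derivative of \eqref{eq:secant-id} in $x^+$.
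\end{proof}

\subsection{The Limit of the Updates}
Let $o_\rho(w)$ be the diameter of $p(B_\rho(w))$, where $B_\rho(w)$ is an open ball.

\begin{lemma}\label{lem:osc}
Under Assumption~\ref{ass}, $\lag^*$ is locally Lipschitz, $\nabla\lag^*=p$ almost everywhere, and $p\in BV_{\rm loc}$. The following estimates hold locally, for small radii.
\begin{itemize}
\item[(A)] $o_\rho(w)\le C\rho^{1-k}\mu(B_{3\rho}(w))$, for a Radon measure $\mu$ that vanishes on $\haus$-null sets.
\item[(B)] $\int_B o_\rho\,dw\le C\rho\,\varrho^{k-1}$ for every ball $B$ of radius $\varrho\ge\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
The Lipschitz property follows from \eqref{eq:sandwich}.

In case (A), the function $U=\Lambda\|w\|^2-\lag^*$ is locally convex, with subgradient $2\Lambda w-p(w)$ at $w$. So $\nabla\lag^*=p$ almost everywhere and $p\in BV_{\rm loc}$. Two applications of the Poincar\'e inequality give an affine function $a$ with $\int_{B_{3\rho}}|U-a|\le C\rho^2|\D^2U|(B_{3\rho})$. The Lipschitz constant of the convex function $U-a$ on $B_\rho$ is at most $C\rho^{-k-1}\int_{B_{3\rho}}|U-a|$ \citep[\S6.3]{eg}. The estimate follows with $\mu=|\D^2U|+\Lambda\,dw$.

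In case (B), $z^*$ is continuous almost everywhere, and \eqref{eq:sandwich} gives $\nabla\lag^*=p$ at those points. Each set $\{p_i>t\}$ is described by sign conditions on a fixed list of polynomials in $(w,t)$. Its boundary therefore lies in the zero set $A_{i,t}$ of a non-zero polynomial whose degree is bounded independently of $t$. If $|p_i|\le C_0$ locally, then
\[
o_\rho(w)\le\sum_i\int_{-C_0}^{C_0}\mathbf 1\{\operatorname{dist}(w,A_{i,t})<\rho\}\,dt .
\]
By \citet{wongkew}, the $\rho$-neighborhood of such a zero set meets $B$ in volume at most $C\rho\varrho^{k-1}$, where $C$ depends only on $k$ and the degree. This proves the estimate. It also bounds the difference quotients of $p$ in $L^1_{\rm loc}$, so $p\in BV_{\rm loc}$.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $p\in BV_{\rm loc}$ be locally bounded, let $f$ be a continuous real function, and let $b\in\R^k$. Then
\[
f\bigl(p(w),p(w+\tau b)\bigr)\,\frac{p(w+\tau b)-p(w)}\tau\ \rightharpoonup\ f(p_{\rm in},p_{\rm out})\,(\D p)b .
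\]
Here $(p_{\rm in},p_{\rm out})=(\widetilde p,\widetilde p)$ off $\J$. On $\J$ it equals $(p^-,p^+)$ if $\ip b\nu>0$, and $(p^+,p^-)$ otherwise.
\end{lemma}
\begin{proof}
Assume $b\ne0$. On almost every line parallel to $b$, the restriction of $p$ is in $BV_{\rm loc}$ and has one-sided limits $p_{\rm in},p_{\rm out}$. The derivatives of these restrictions integrate over the lines to $(\D p)b$, and their variations to $|(\D p)b|$ \citep[Theorems~3.103, 3.107, 3.108]{afp}. For such a restriction $u$ and a test function $\varphi$, Fubini's theorem gives
\[
\int\varphi(t)f(u(t),u(t+\tau))\frac{u(t+\tau)-u(t)}\tau\,dt
=\int\Bigl[\frac1\tau\int_{t'-\tau}^{t'}\varphi(t)f(u(t),u(t+\tau))\,dt\Bigr]\D u(dt').
\]
The bracket is bounded and tends to $\varphi(t')f(u(t'-),u(t'+))$. We conclude by dominated convergence, first on each line and then over the lines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
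For (i) it suffices to treat the lower update, because the upper update for $\ell$ is minus the lower update for $-\ell$. By a partition of unity, we may assume that the test function $\varphi$ is supported in the interior of a small closed ball $B$, and that Lemma~\ref{lem:osc} applies on a slightly larger closed ball $B'$.

\emph{Step 1: freezing the direction.} Fix $\eta>0$. On a closed ball containing $p(B')$, choose a continuous partition of unity $\chi_1,\dots,\chi_L$ and vectors $d_j$ such that $\|d(q)-d_j\|<\eta$ whenever $\chi_j(q)>0$. Put
\[
g_{\tau,\eta}(w)=\sum_j\chi_j(p(w))\frac{p(w+\tau d_j)-p(w)}\tau,\qquad
S_\tau(w)=\sum_j\chi_j(p(w-\tau d_j)).
\]
With $\rho=\eta\tau$ we have $\|g^{\rm lo}_\tau-g_{\tau,\eta}\|(w)\le\tau^{-1}\sum_j\chi_j(p(w))\,o_\rho(w+\tau d_j)$. Translating each term gives, for small $\tau$,
\begin{equation}\label{eq:freeze}
\int_{\operatorname{supp}\varphi}\|g^{\rm lo}_\tau-g_{\tau,\eta}\|\,dw\le\eta I_\tau,\qquad I_\tau=\int_B S_\tau\,\frac{o_\rho}\rho\,dw .
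\end{equation}

\emph{Step 2: $\limsup_{\tau\to0}I_\tau$ is bounded independently of $\eta$.} In case (A), Lemma~\ref{lem:osc} and Fubini's theorem bound $I_\tau$ by a constant times the $\mu$-integral, over points $w$ near $B$, of the mean of $S_\tau$ on $B_{3\rho}(w)$. At $\mu$-almost every $w$, the map $p$ has a jump or an approximate limit; in the latter case put $p^\pm=\widetilde p$. Each ball $B_{3\rho}(w-\tau d_j)$ fills a fixed fraction of a ball of radius $O(\tau)$ around $w$. So the mean distance from $p$ to $\{p^-(w),p^+(w)\}$ on it tends to zero. Consequently, the mean of $S_\tau$ has upper limit at most $\sum_j(\chi_j(p^-)+\chi_j(p^+))=2$. Since $S_\tau\le L$, Fatou's lemma gives $\limsup I_\tau\le C\mu(B')$.

In case (B), let $\Gamma$ be the closure of the graph of $p|_{B'}$, and let $\Gamma_w$ be its fiber over $w$. We use standard facts on semialgebraic sets \citep{bcr}. Taking the closure adds a set of dimension at most $k-1$. Hence $\Gamma_w$ is finite outside a closed set $\Sigma$ of dimension at most $k-2$. The finite fibers have at most $L_0$ points, where $L_0$ depends only on $\Gamma$. For $w\in B\setminus\Sigma$,
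\[
\limsup_{w'\to w,\ \tau\to0}S_\tau(w')\le\sum_j\max_{\Gamma_w}\chi_j\le L_0 .
\]
As $\haus(\Sigma)=0$, we can cover $\Sigma\cap B$ by finitely many small open balls whose radii satisfy $\sum_i\varrho_i^{k-1}\le1/L$. On these balls $S_\tau\le L$. On the compact remainder of $B$ we have $S_\tau\le L_0+1$ for small $\tau$. Lemma~\ref{lem:osc} now gives $\limsup I_\tau\le C(L_0+2)$.

\emph{Step 3: identifying the limit.} By Lemma~\ref{lem:slice}, $g_{\tau,\eta}$ converges to a measure. Off $\J$, this measure is $(\D p)\sum_j\chi_j(\widetilde p)d_j$. On $\J$, its density with respect to $\haus$ is
\[
(p^+-p^-)\sum_j\Bigl[\chi_j(p^-)\max(\ip{d_j}\nu,0)+\chi_j(p^+)\min(\ip{d_j}\nu,0)\Bigr].
\]
Replacing $d_j$ by the value of $d$ at the argument of $\chi_j$ changes the measure by at most $2\eta|\D p|$. Let $\eta\to0$, using \eqref{eq:freeze} and Step~2. Then $g_\tau^{\rm lo}$ converges. Off $\J$ its limit is $(\D p)d(\widetilde p)$, which equals $\D F$ by \eqref{eq:chain} and the symmetry of $\D p$. On $\J$ the limit has density
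\begin{equation}\label{eq:density}
(p^+-p^-)\bigl[\max(\ip{d(p^-)}\nu,0)+\min(\ip{d(p^+)}\nu,0)\bigr].
\end{equation}
Symmetry of $(p^+-p^-)\nu^\top$ forces $p^+-p^-=\kappa\nu$ with $\kappa\ne0$, and so $\kappa\ip{d(p^\pm)}\nu=\alpha^\pm$. Let $\nu_c$ be the first $n$ coordinates of $\nu$. If $\nu_c=0$, both \eqref{eq:density} and $Q^{\rm lo}$ vanish. Otherwise, concavity of $\lag^*$ in $c$ gives $\kappa\nu_c\nu_c^\top\preceq0$, so $\kappa<0$. In either case \eqref{eq:density} equals $Q^{\rm lo}\nu$. Together with \eqref{eq:chain}, this proves (i).

\emph{Step 4: the secant update.} Fix $\xi$ and apply Lemma~\ref{lem:slice} with $b=(\xi,0)$, step $2\tau$ and $f=\ip M\xi$. Shifting $w$ by $\tau b$ does not affect the limit, because $\varphi$ is uniformly continuous and the difference quotients are bounded in $L^1_{\rm loc}$. Since $M$ is symmetric, the limit is $\ip M\xi\,(\D p)(\xi,0)$, where $M=M(x^-,x^+)$ on $\J$ and $(M,0)=d(\widetilde p)$ off $\J$. The $L^1_{\rm loc}$ bound is uniform over bounded $\xi$, so we may take expectations and obtain $(\D p)(M,0)$. This is $\D F$ by the symmetry of $\D p$, \eqref{eq:chain} and \eqref{eq:secant-id}.
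\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
If $x^*$ is continuous, then $x^+=x^-$ and the error term vanishes. The rule $Q^{\rm av}$ is exact for quadratic losses, and all three rules are exact for affine losses.

For the converses, take the layers with $\Omega=0$ and two-point sets $\X$. Consistency on all of them makes the rule exact on every segment. Let $\phi$ be the restriction of $\ell$ to a line.

For (b), fix $u$. Exactness says that $\psi(t)=\phi(u+t)-\phi(u)-t\phi'(u)$ satisfies $2\psi=t\psi'$, so $\psi(t)=Ct^2$ for $t>0$. As $u$ is arbitrary, $\phi$ is a polynomial of degree at most two. Interpolating in each coordinate shows that $\ell$ is a polynomial, and restricting it to a generic line bounds its degree by two.

For (c), consider the lower update and an interval on which $\phi'>0$. There $\phi(t)-\phi(u)=(t-u)\phi'(t)$ for $u<t$, and differentiating in $u$ gives $\phi'(u)=\phi'(t)$. Likewise, $\phi'$ is constant on intervals where it is negative. The continuous function $\phi'$ thus takes countably many values and is constant. Replacing $\ell$ by $-\ell$ covers the upper update.
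\end{proof}

\subsection{Bias and Variance}
We translate $\X$ and the loss so that $x^\circ=0$, and we write $x(z)=x^*(c+\sigma z)$. Then $x(z)$ is a supergradient at $z$ of a concave function $V$ with $V\le V(0)=0$. Both $\widehat g$ and $\nabla F_\sigma(c)=\E[\ell(x(Z))Z]/\sigma$ carry a factor $1/\sigma$, so we may take $\sigma=1$. Note that $h\le\pi/8$.

Let $R=\max_t r(Z_t)$. It is positive almost surely, $\delta$-Lipschitz in $Z$, and unchanged when $(Z,\xi)$ is replaced by $(Z_t,\dot Z_t)$. Since $R^2\le r(Z)^2+r(\xi)^2$ and $0\in\X$,
\begin{equation}\label{eq:R}
\E R^2\le2\omega^2,\qquad |\ip{Z_t}x|\le R,\quad |\ip{\dot Z_t}x|\le R,\quad \|x\|\le\delta\le\omega\qquad(x\in\conv\X).
\end{equation}

\begin{lemma}\label{lem:potential}
Let $a_j=\ip{\xi_j}{x_j-x_{j+1}}$. Then
\[
a_j\ge0,\qquad 0\le\widehat R\le3R,\qquad N_{j+1}-N_j\ge a_j+2s\widehat R,\qquad \sum_{j=0}^{m-1}a_j\le2smR .
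\]
\end{lemma}
\begin{proof}
Monotonicity of $-x(\cdot)$ gives $a_j\ge0$ and $\widehat R\ge0$, and \eqref{eq:R} gives $\widehat R\le3R$. The function $U=-V\ge0$ is convex, and $2Z_t$ lies in the convex hull of the points $3b$ with $b\in\{\pm Z,\pm\xi\}$. Therefore
\[
-\ip{Z_t}{x(Z_t)}\le U(2Z_t)-U(Z_t)\le\max_bU(3b)\le\max_b\ip{3b}{-x(3b)}=\widehat R .
\]
Since $\xi_{j+1}-\xi_j=-2sZ_{(2j+2)h}$,
\[
N_{j+1}-N_j=a_j+2s\ip{Z_{(2j+2)h}}{x_{j+1}}+4s\widehat R .
\]
This gives the third claim. For the fourth, sum over $j$ and use $N_m-N_0=4sm\widehat R$ and \eqref{eq:R}.
\end{proof}

We call $V$ \emph{regular} if it is smooth and concave, $x=\nabla V$ takes values in $\conv\X$, and all derivatives of $x$ are bounded. Mollifications of $V$ are regular, and their gradients converge to $x$ almost everywhere. For regular $V$, let $H(z)=-\nabla^2V(z)\succeq0$ and $H_t=H(Z_t)$.

\begin{lemma}\label{lem:gauss}
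Let $V$ be regular. For $\rho>0$ and $|t-t'|\le1$,
\begin{align}
\rho\,\E\bigl[R\tr H(\rho Z_t)\bigr]&\le3\omega^2,\label{eq:trace}\\
\E\bigl[\tr H_t\tr H_{t'}-\tr(H_tH_{t'})\bigr]&\le18\omega^2.\label{eq:mixed}
\end{align}
\end{lemma}
\begin{proof}
By rotation invariance, take $t=0$. Gaussian integration by parts in $Z$ gives
\[
\rho\,\E[R\tr H(\rho Z)]=\E\bigl[\ip{\nabla_ZR}{x(\rho Z)}-R\ip Z{x(\rho Z)}\bigr]\le\delta^2+\E R^2\le3\omega^2 .
\]
Next fix $\xi$ and regard $u=x(Z)$ and $u'=x(Z_{t'})$ as vector fields in $Z$. Their Jacobians are $-H_0$ and $-H_{t'}\cos t'$. Two integrations by parts give the standard identity
\[
\E\bigl[(\ip Zu-\dv u)(\ip Z{u'}-\dv u')\bigr]=\E\bigl[\ip u{u'}+\tr(\nabla u\nabla u')\bigr].
\]
After rearranging and averaging over $\xi$, the left side of \eqref{eq:mixed}, multiplied by $\cos t'$, equals
\[
\E\bigl[\ip u{u'}-\ip Zu\ip Z{u'}+\ip Zu\dv u'+\ip Z{u'}\dv u\bigr].
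\]
By \eqref{eq:R} and \eqref{eq:trace}, this is at most $(1+2+3+3)\omega^2$. Finally, $\cos t'\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Consider the arc $[-h,h]$, and write
\[
x^\pm=x(Z_{\pm h}),\quad\Delta=x^+-x^-,\quad a=-\ip\xi\Delta\ge0,\quad M=M(x^-,x^+),\quad g=\frac{\ip M\xi\,\Delta}{2s}.
\]
Each triple $(g_j,a_j,R)$ has the law of $(g,a,R)$.

\emph{Step 1: sampling.} If $\widehat R>0$, arc $j$ is chosen with probability $(N_{j+1}-N_j)/(4sm\widehat R)>0$. Hence $\E[\widehat g\mid Z,\xi]=\frac1m\sum_jg_j$. If $\widehat R=0$, then all $a_j$ vanish by Lemma~\ref{lem:potential}, so $x_j$ and $x_{j+1}$ are optimal for the same cost. Minimizers at the nodes are almost surely unique, so all $g_j$ vanish too. Thus $\E\,\widehat g=\E\,g$. Lemma~\ref{lem:potential} also bounds the weight $4s\widehat R/(N_{j+1}-N_j)$ by $\min\{2,12sR/a_j\}$, which gives
\begin{equation}\label{eq:second}
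\E\|\widehat g\|^2\le\E\bigl[\Psi\ip M\xi^2\bigr],\qquad
\Psi=\min\Bigl\{2,\frac{12sR}a\Bigr\}\frac{\|\Delta\|^2}{4s^2}\le\frac{\delta^2}{2s^2}.
\end{equation}

\emph{Step 2: a formula for the bias.} By dominated convergence, it suffices to bound $\E\,g-\E[\ell(x(Z))Z]$ for regular $V$. Let $K^\pm=\partial M/\partial x^\pm$. Since $\partial x^\pm/\partial\xi=\mp sH_{\pm h}$, integration by parts in $\xi$ yields
\[
\E\,g=-\tfrac12\E\bigl[\tr(K^+H_h)\Delta+H_hM\bigr]-\tfrac12\E\bigl[-\tr(K^-H_{-h})\Delta+H_{-h}M\bigr].
\]
The substitution $\xi\mapsto-\xi$ exchanges $x^+$ and $x^-$, so the two expectations agree. Write $K=K^+$. By Lemma~\ref{lem:M},
\[
\E[\ell(x(Z))Z]=-\E[H_h\nabla\ell(x^+)]=-\E[H_hM+H_hK^\top\Delta].
\]
The bias is therefore $\E\,\mathcal B$, where $\mathcal B=H_hK^\top\Delta-\tr(KH_h)\Delta$.

\emph{Step 3: bounding the bias.} Take spectral decompositions $H_h=\sum_i\lambda_iu_iu_i^\top$ and $H_t=\sum_j\lambda_j'u_j'u_j'^\top$. Then
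\[
\mathcal B=\sum_i\lambda_i(u_i\Delta^\top-\Delta u_i^\top)Ku_i,\qquad
\Delta=-\int_{-h}^h\sum_j\lambda_j'\ip{u_j'}{\dot Z_t}u_j'\,dt .
\]
For unit vectors $u,u'$, the matrix $uu'^\top-u'u^\top$ has norm $(1-\ip u{u'}^2)^{1/2}$. The Cauchy--Schwarz inequality gives
\begin{align*}
\|\mathcal B\|&\le\|K\|\int_{-h}^h\sum_{i,j}\lambda_i\lambda_j'\bigl(1-\ip{u_i}{u_j'}^2\bigr)^{1/2}|\ip{u_j'}{\dot Z_t}|\,dt\\
&\le\|K\|\Bigl(\int_{-h}^h\bigl[\tr H_h\tr H_t-\tr(H_hH_t)\bigr]dt\Bigr)^{1/2}
\Bigl(\tr H_h\int_{-h}^h\dot Z_t^\top H_t\dot Z_t\,dt\Bigr)^{1/2}.
\end{align*}
Integrating by parts in $t$ and using \eqref{eq:R},
\[
\int_{-h}^h\dot Z_t^\top H_t\dot Z_t\,dt=-\Bigl[\ip{\dot Z_t}{x(Z_t)}\Bigr]_{-h}^h-\int_{-h}^h\ip{Z_t}{x(Z_t)}\,dt\le(2+2h)R\le3R .
\]
Now take expectations and apply the Cauchy--Schwarz inequality again. Lemmas~\ref{lem:M} and~\ref{lem:gauss} give
\[
\E\|\mathcal B\|\le\tfrac74\beta\,(36h\omega^2)^{1/2}(9\omega^2)^{1/2}=31.5\,\beta\omega^2\sqrt h\le56\,\beta\omega^2\,2^{-T/2}.
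\]

\emph{Step 4: $\E\Psi\le20\omega^2$.} For fixed $(Z,\xi)$, the weight $\Psi$ is a bounded continuous function of $(x^-,x^+)$ on $\{a\ge0\}$. So we may again assume that $V$ is regular. Let $\bar H$ be the mean of $H(Z\cos h+t\xi)$ over $t\in[-s,s]$. Then $\Delta=-2s\bar H\xi$ and $a=2s\,\xi^\top\bar H\xi$. It follows that $\|\Delta\|^2\le2sa\tr\bar H$, and so $\Psi\le6R\tr\bar H$. Each point $Z\cos h+t\xi$ equals $\rho Z_{t'}$ for deterministic $t'$ and $\rho\ge\cos h$. By \eqref{eq:trace}, $\E\Psi\le18\omega^2/\cos h\le20\omega^2$.

\emph{Step 5: the second moment.} We return to the original $V$. With $Y^\pm=\ip{\nabla\ell(x^\pm)}\xi$, the definition of $M$ and the bound $|e_\ell|\le\beta\|\Delta\|^2/4$ give
\[
\ip M\xi^2\le(Y^+)^2+(Y^-)^2+\beta^2a^2/8 .
\]
We have $\Psi a\le3R\delta^2/s$, and Lemma~\ref{lem:potential} gives $\E[Ra]\le2s\,\E R^2\le4s\omega^2$. Hence $\E[\Psi\beta^2a^2/8]\le\frac32G^2\omega^2$.

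To treat $Y^+$, write $\xi=sZ_h+\dot Z_h\cos h$. The vector $\dot Z_h$ is independent of $x^+$, so
\[
(Y^+)^2\le2s^2\ip{\nabla\ell(x^+)}{Z_h}^2+2G^2\zeta^2
\]
for a standard normal variable $\zeta$. Let $S=\max_{x,x'\in\X}\ip{\nabla\ell(x)-\nabla\ell(x')}{Z_h}$. As $\nabla\ell$ is $\beta$-Lipschitz, the Sudakov--Fernique inequality gives $\E S\le\beta\,\E\,r(Z)\le\beta\omega$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}S\le\beta^2\delta^2$. Consequently,
\[
\E\ip{\nabla\ell(x^+)}{Z_h}^2\le2\,\E\ip{\nabla\ell(0)}{Z_h}^2+2\,\E S^2\le2G^2+4\beta^2\omega^2 .
\]
The variable $\zeta$ need not be independent of $\Psi$, so we truncate at $\lambda=4\ln(1/s)$. Since $\E\max(\zeta^2-\lambda,0)\le2e^{-\lambda/2}=2s^2$, Step~4 and \eqref{eq:second} give
\[
\E[\Psi\zeta^2]\le\lambda\,\E\Psi+\delta^2\le80\omega^2\ln(1/s)+\delta^2 .
\]
Using $\beta\delta\le G$ and $\delta\le\omega$, we obtain
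\[
\E[\Psi(Y^+)^2]\le\delta^2(2G^2+4\beta^2\omega^2)+2G^2\,\E[\Psi\zeta^2]\le G^2\omega^2\bigl(8+160\ln(1/s)\bigr).
\]
The same bound holds for $Y^-$. Finally, $s\ge2^{1-T}$, so
\[
\E\|\widehat g\|^2\le G^2\omega^2\bigl(17.5+320(T-1)\ln2\bigr)\le222\,T\,G^2\omega^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The bias is at most $\varepsilon/2$. The mean of $\lceil300\,TG^2\omega^2/(\sigma^2\varepsilon^2)\rceil$ independent runs has variance at most $\frac34\varepsilon^2$. Each run takes at most $T+6$ calls.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the family.} Let $\mathcal U=\{\pm1\}^q$. We work in $\R^q\times\R^{\mathcal U\times\{\pm1\}}$, and denote the basis vectors of the second factor by $e_{u,\pm1}$. For a hidden function $b\colon\mathcal U\to\{\pm1\}$, let
\[
\X_b=\bigl\{\bigl(u/\sqrt q,\ \tfrac12e_{u,b(u)}\bigr):u\in\mathcal U\bigr\},\qquad \ell(x)=\sum_{u\in\mathcal U}x_{u,+1}^2 .
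\]
The point indexed by $u$ has loss $(1+b(u))/8$. We have $\delta^2=\frac92$, $\beta=2$, and $\|\nabla\ell\|\le1$ on $\conv\X_b$. So $G=5$ is admissible, and $\omega^2\le17q$ by \eqref{eq:width}. The solver breaks ties by a fixed order on the pairs $(u,\pm1)$.

\emph{Step 2: the gradient.} Write $Z=(Z',Z'')$. The optimal index $u^*$ minimizes $\ip{Z'}u/\sqrt q+\frac12Z''_{u,b(u)}$. The law of $(Z',u^*)$ does not depend on $b$, and it is invariant under simultaneous signed permutations of the coordinates. Hence $u^*$ is uniform, and $\E[Z'\mid u^*]=-\kappa u^*$ for a constant $\kappa$ that depends only on $q$. Comparing $u^*$ with $-\sign Z'$ and taking expectations gives
\[
\kappa\sqrt q\ge\sqrt{2q/\pi}-\tfrac12\sqrt{2q\ln2},
\]
so $\kappa>\frac15$. The first $q$ coordinates of $\nabla F_1(0)=\E[\ell(x^*(Z))Z]$ are $-\kappa\widehat b/8$, where $\widehat b=2^{-q}\sum_ub(u)u$. The algorithm therefore yields an estimate of $\widehat b$ with root mean square error at most $40\varepsilon$.

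\emph{Step 3: the information needed.} Put $\gamma=250\varepsilon\le\frac12$. Draw $\theta$ uniformly from $\mathcal U$. Given $\theta$, draw the signs $b(u)$ independently with means $\gamma\sign\ip\theta u$. By Khintchine's inequality, $\E[\widehat b\mid\theta]=\gamma'\theta$ with $\gamma'\ge\gamma/(2\sqrt q)$. Moreover, $\E\|\widehat b-\gamma'\theta\|^2\le q2^{-q}\le\varepsilon^2$. So the estimate is within $41\varepsilon$ of $\gamma'\theta$ in root mean square. The expected fraction of coordinates in which its sign differs from $\theta$ is then at most $4\cdot41^2\varepsilon^2/\gamma^2<\frac18$.

Let $H_2$ be the binary entropy in nats. Fano's inequality in each coordinate and the concavity of $H_2$ show that the mutual information between $\theta$ and the output is at least $q(\ln2-H_2(\frac18))\ge0.3q$.

\emph{Step 4: the information available.} A solver call can be simulated as follows. Sort all $2^{q+1}$ candidate points by cost, and scan them until one belongs to $\X_b$, reading $b(u)$ whenever it is not yet known. Given $\theta$ and the past, each new reading ends the scan with probability at least $(1-\gamma)/2\ge\frac14$. So $N$ calls read at most $4N$ signs in expectation.

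Each new sign has relative entropy at most $\gamma^2$ with respect to a fair sign. Consider the transcript formed by the random seed of the algorithm and all readings. By the chain rule, its law given $\theta$ has relative entropy at most $4N\gamma^2$ with respect to its law under fair signs. This bounds the mutual information between $\theta$ and the output. Hence $4N\gamma^2\ge0.3q$, which gives $N\ge10^{-6}q/\varepsilon^2$.
\end{proof}

\end{document}
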